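# Exact Computation with Recurrent SiLU Networks: Fixed Weights and Zero Error for Basic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a plain recurrent SiLU network can multiply exactly. One cell, with fixed rational weights, has for every $(x,y)\in[-1,1]^2$ a unique and globally attracting equilibrium whose output equals $xy$. The construction rests on an algebraic identity between values of SiLU. We then determine all functions obtainable in this way. They are the regular solutions of exponential-polynomial systems, and they include every analytic algebraic function. In contrast, no sigmoid, tanh, softplus or GELU cell, of any size, represents a non-affine algebraic function at a nondegenerate equilibrium. SiLU and GELU cells have only the affine functions in common. Finally, positivity of a SiLU network with two hidden layers on a cube is decidable if and only if Tarski's exponential function problem has a positive answer.

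## 1. Introduction

Universal approximation theorems [7, 17] say that neural networks come arbitrarily close to any continuous function. Most quantitative versions begin with a small network for the product, from which polynomials and smooth functions are assembled. For ReLU this is the route of Yarotsky [21].

For smooth activations the product comes from a finite difference [13, 14, 17]. Ayena [2] develops this construction for SiLU. Four neurons give $xy$ within $\varepsilon$, with weights of order $1/\varepsilon$, and repeating the block gives a recurrent network for monomials. The weights must be retuned for each accuracy. Moreover, the method uses only a nonzero second derivative, so it cannot distinguish SiLU from GELU or softplus.

The error cannot be removed in a feedforward SiLU network. Such a network is analytic and globally Lipschitz, so it never equals $x^2$ on an interval. This objection does not apply to the equilibrium of a recurrent network, which is the output used in deep equilibrium models [3]. We ask which functions are *exactly* such equilibria. The answer singles out SiLU among the five usual smooth activations.

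Section 2 fixes the definitions. Section 3 contains the following results.

- Theorem 1 gives a SiLU cell with 12 neurons whose equilibrium output is exactly $x^2$. Theorem 2 extends this to products and polynomials.
- Theorem 3 characterizes the functions represented by SiLU cells. It also shows that the equilibrium can always be made unique and globally attracting.
- Theorem 4 shows that sigmoid, tanh, softplus and GELU cells cannot multiply. The GELU case uses a transcendence theorem for the Gaussian distribution function, proved in the Appendix.
- Theorem 5 identifies the fixed-point sets of SiLU cells, up to projection, with the sets definable in the real exponential field. It deduces the equivalence between SiLU verification and Tarski's problem.

Section 4 discusses the scope of these results.

Two lines of earlier work are close. Hutter, Abadie and Bölcskei [9] approximate polynomials by running a fixed ReLU recurrent network, and Huang and Zhang [8] approximate products by repeating a layer pattern. Both accumulate the terms of a series, so a perturbation of the accumulator is never corrected. Our equilibria attract every state.

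The second line concerns verification, which is NP-complete for ReLU [12]. Isac, Zohar, Barrett and Katz [10] proved an equivalence with Tarski's problem for networks that combine several activations. Wurm [20] proved $\exists\mathbb R$-hardness for activations such as ELU and the Gaussian, and the list recalled in [6] does not contain SiLU. Miltzow and Schmiermann [16] obtain $\exists\mathbb R$-hardness for curved constraints through approximate products. Theorem 5 uses exact products, and SiLU alone.

## 2. Definition of recurrent cells and exact computation

Write $\sigma(t)=(1+e^{-t})^{-1}$ and $\rho(t)=\mathrm{SiLU}(t)=t\sigma(t)$. We constantly use
$$
\rho(t)-\rho(-t)=t,\qquad \rho(t)=-e^{t}\rho(-t),\qquad w(t):=\rho(t)+\rho(-t)=t\tanh(t/2). \tag{1}
$$
By the first identity, a value can be carried unchanged through a layer. Hence sums and compositions of feedforward SiLU networks are again such networks. The square network of [2] with zero shift is $2\beta^{-2k}w(\beta^kx)$.

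**Definition.** A *cell* with activation $\varphi$ and $N$ neurons is a recursion
$$
h^{(i+1)}=\varphi\big(Wx+Uh^{(i)}+\mathbf b\big),\qquad h^{(i)}\in\mathbb R^N,\quad x\in\mathbb R^d,
$$
with output $\mathbf c\cdot h+c_0$. Let $K=[-B,B]^d$ and $f:K\to\mathbb R$.

- The cell *represents* $f$ if there is a continuous family of fixed points $h^*(x)$, $x\in K$, with output $f(x)$, such that $I-J(x)$ is invertible. Here $J(x)$ is the derivative of the update with respect to $h$ at $h^*(x)$.
- The cell *computes* $f$ if, in addition, for every $x\in K$ the matrix $J(x)$ has spectral radius less than $1$ and $h^{(i)}\to h^*(x)$ from every initial state.

Suppose a cell computes $f$. Near each $(x,h^*(x))$ its update is a uniform contraction in a suitable norm. By compactness of $K$, the output started from $h^{(0)}=0$ converges to $f$ uniformly and exponentially. Thus one set of weights reaches every accuracy $\varepsilon$ in $\mathcal O(\ln(1/\varepsilon))$ steps.

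**Definition.** A smooth map $G:\mathbb R^d\times\mathbb R^m\to\mathbb R^k$ *regularly defines* $f$ if there is a continuous $\phi:K\to\mathbb R^m$ with $\phi_1=f$ such that, for all $x\in K$,
$$
G(x,\phi(x))=0\qquad\text{and}\qquad D_yG(x,\phi(x))\ \text{is injective}.
$$
We call $G$ an *exponential system* if its components are polynomials in $x$, $y$ and $e^{y_1},\dots,e^{y_m}$.

**Convention.** Activations act componentwise. Vectors carry the maximum norm and matrices the induced norm.

## 3. Theoretical results: exact computation with SiLU

### 3.1 An exact building block: the square function

For $z=(a,b,p,q)$ define
$$
\begin{aligned}
Y&=\rho(p)-\rho(a)+\rho(q)-\rho(b),\\
X&=Y+w(a)+w(b)-w(a-b),\\
Z&=Y+w(a)+w(b)-w(a+b).
\end{aligned}
$$

**Proposition 1.** *Suppose that $a,b>0$ and*
$$
\rho(-p)=\rho(a-p),\qquad \rho(-q)=\rho(b-q). \tag{2}
$$
*Then $XZ=Y^2$. More precisely, with $\Theta=\tanh(a/2)\tanh(b/2)$,*
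$$
Y=\frac a{\sinh a}+\frac b{\sinh b},\qquad X=Y\,\frac{1+\Theta}{1-\Theta},\qquad Z=Y\,\frac{1-\Theta}{1+\Theta}. \tag{3}
$$

*Proof.* By (1) and (2), we have $\rho(p)-\rho(p-a)=a$ and $\rho(p-a)=e^{-a}\rho(p)$. Hence $\rho(p)=a/(1-e^{-a})$, and
$$
\rho(p)-\rho(a)=\frac a{1-e^{-a}}-\frac a{1+e^{-a}}=\frac a{\sinh a}.
$$
The same holds for $(b,q)$, which gives the formula for $Y$.

Let $\mathcal D=a\partial_a+b\partial_b$. Then $\mathcal D\Theta=\Theta Y$. Also $2\mathcal D\ln\cosh(\ell/2)=w(\ell)$ for every linear form $\ell$ in $(a,b)$. Apply $2\mathcal D\ln$ to the addition formula
$$
1\pm\Theta=\frac{\cosh\frac{a\pm b}2}{\cosh\frac a2\,\cosh\frac b2}.
$$
This gives
$$
w(a\pm b)-w(a)-w(b)=\pm\frac{2\Theta Y}{1\pm\Theta},
$$
and (3) follows. ∎

Equations (2) have solutions because SiLU is not monotone. To obtain a square, we hold $X$ constant and let the input prescribe $Y$.

**Theorem 1.** *For every $B>0$, a SiLU cell with 12 neurons and rational weights represents $x^2$ on $[-B,B]$, and its matrices $J(x)$ have spectral radius at most $1/2$.*

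*Proof.* The derivative $\rho'(t)=e^t(1+t+e^t)/(1+e^t)^2$ has a single zero $-\tau$. It is negative before that point and positive after it.

Fix $a>0$. The function $p\mapsto\rho(-p)-\rho(a-p)$ is negative at $\tau$, positive at $\tau+a$, and has positive derivative in between. It therefore has a simple zero $p(a)$ there, which depends smoothly on $a$. So (2) holds on the surface $z=(a,b,p(a),p(b))$.

On this surface, (3) gives
$$
\det\frac{\partial(\ln\Theta,Y)}{\partial(a,b)}=\frac{a\coth a-b\coth b}{\sinh a\,\sinh b},
$$
which is nonzero for $a>b>1$. Since $Y>0$ and $0<\Theta<1$, the map $(a,b)\mapsto(X,Y)$ is also a local diffeomorphism there. Consequently
$$
\Psi(z)=\big(\rho(-p)-\rho(a-p),\ \rho(-q)-\rho(b-q),\ X,\ Y\big)
$$
has an invertible derivative at these points. Choose one of them, $z^*$, at which $(X,Y)=(X_0,Y_0)$ is rational.

Choose a closed ball $\mathcal B\subset\{a,b>1\}$ centred at $z^*$ and a rational matrix $A$ such that $\|I-A\,D\Psi\|\le\frac12$ on $\mathcal B$. In particular, $A$ is invertible, and so is $D\Psi$ on $\mathcal B$. For a small rational $\beta>0$ and all $|x|\le B$, the map
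$$
T_x(z)=z-A\big(\Psi(z)-(0,0,X_0,Y_0+\beta x)\big)
$$
is a $\frac12$-contraction of $\mathcal B$ into itself. Its fixed point depends continuously on $x$. By Proposition 1, the fixed point satisfies
$$
\Psi(z)=(0,0,X_0,Y_0+\beta x),\qquad x^2=\beta^{-2}\big(X_0Z-2Y_0Y+Y_0^2\big). \tag{4}
$$

Now let
$$
H(z)=\rho(\pm a,\ \pm b,\ \pm p,\ \pm q,\ a+b,\ a-b,\ a-p,\ b-q)\in\mathbb R^{12}.
$$
By (1), $z$, $\Psi(z)$ and $Z$ are integer linear functions of $H(z)$. Hence $T_x=\ell_x\circ H$, where $\ell_x(h)$ is a rational affine function of $(x,h)$.

The required cell is $h\mapsto H(\ell_x(h))$, with output given by (4). At corresponding fixed points, the derivatives of $H\circ\ell_x$ and $\ell_x\circ H$ have the same nonzero eigenvalues. This gives the bound on the spectral radius. ∎

### 3.2 Multiplication and polynomials via squaring

**Theorem 2.** *A SiLU cell with 24 neurons represents $xy$ on $[-B,B]^2$. If a polynomial in $d$ variables can be evaluated with $s$ multiplications and any number of affine operations, then a SiLU cell with $24s+2d$ neurons represents it on $K$. In both cases $J(x)$ has spectral radius at most $1/2$.*

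*Proof.* Write each product as $uv=\frac14[(u+v)^2-(u-v)^2]$. Use one copy of the cell of Theorem 1 for each square, on an interval containing the range of its argument. That argument is an affine function of $x$ and of the outputs of earlier copies. When needed, the $2d$ neurons $\rho(\pm x_j)$ make $x$ available to the output. The matrix $J$ is block triangular, and Theorem 1 bounds the spectra of its diagonal blocks. ∎

### 3.3 Global convergence and the class of computable functions

**Theorem 3.** *For $f:K\to\mathbb R$ the following are equivalent.*

1. *A SiLU cell computes $f$.*
2. *A SiLU cell represents $f$.*
3. *An exponential system regularly defines $f$.*

*If the system has rational coefficients, the cell can be given rational weights.*

The main step is to make an equilibrium globally attracting without moving it.

**Proposition 2.** *If a feedforward SiLU network $G$ regularly defines $f$, then a SiLU cell computes $f$. Its weights can be taken rational if those of $G$ are.*

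*Proof.* We use the density of SiLU networks in $C^1$ on compact sets [17, Theorem 4.1]. By continuity, networks with rational weights are dense as well. We also use the elementary bounds
$$
|\rho'|\le\tfrac32,\qquad |\rho''|\le1,\qquad -1\le\rho\le0\ \text{ on }(-\infty,0],\qquad \rho'\ge\tfrac12\ \text{ on }[0,\infty),
$$
together with $w(t)\ge\max(0,|t|-1)$.

*Step 1: a local contraction.* The matrix $D_yG(x,\phi(x))$ has a continuous left inverse on $K$. Approximate it by a polynomial matrix $A(x)$. Then approximate $A(x)r$ in $C^1$, near $K\times\{0\}$, by a network $P(x,r)$. Put
$$
S(x,y)=y-P(x,G(x,y))+P(x,0).
$$
Whatever the approximation errors, $S(x,\phi(x))=\phi(x)$ holds exactly. If they are small enough, there is a rational $\delta>0$ such that
$$
\|D_yS(x,y)\|\le\tfrac16\qquad\text{for }x\in K,\ |y-\phi(x)|\le11\delta.
$$
Let the integer $\Lambda\ge1$ be a global Lipschitz constant of $S$ in $y$.

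Let $\epsilon\in(0,1)$, to be chosen small in terms of $\Lambda$ and $m$. Take a network $\psi$ with $|\psi-\phi|\le\epsilon\delta$ on $K$. For $x\in K$ put
$$
T(v)=\delta^{-1}\big(S(x,\psi(x)+\delta v)-\psi(x)\big),\qquad v^*=\delta^{-1}\big(\phi(x)-\psi(x)\big).
$$
Then $T(v^*)=v^*$ and $|v^*|\le\epsilon$. Moreover $\|DT\|\le\frac16$ for $|v|\le10$, and $|T(v)|\le\Lambda(|v|+2)$ for all $v$.

*Step 2: global attraction.* Add a scalar variable $s$, and set
$$
r=\rho(s)-2+\sum_{j=1}^m w(v_j),\qquad \mu=3\Lambda\,w(r).
$$
Consider the map $(v,s)\mapsto(v^+,s^+)$ given by
$$
v_j^+=\rho\big(T_j(v)-\mu\big)-\rho\big(-T_j(v)-\mu\big),\qquad s^+=s-r/2. \tag{5}
$$

If $|v|\ge10$, then $r\ge|v|-4$, so $\mu\ge3\Lambda(|v|-5)\ge|T(v)|$. Both arguments of $\rho$ in (5) are then nonpositive, and $|v^+|\le1$. If $|v|\le10$, then
$$
|v^+|\le3|T(v)|\le|v|/2+4\epsilon.
$$
Thus every trajectory enters the region $|v|\le9\epsilon$ and stays there.

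Take $\epsilon$ so small that $\sum_jw(v_j)\le\frac12$ in this region. For $s\le1$ we then have $r\le-\frac12$, so $s^+\ge s+\frac14$. Also, $s^+$ is increasing in $s$. Hence every trajectory enters the closed convex invariant set
$$
R=\{|v|\le9\epsilon,\ s\ge1\}.
$$

On $R$ we have $|T(v)|\le3\epsilon$, so $\partial v_j^+/\partial\mu=\mathcal O(\epsilon)$. We also have $w'(v_j)=\mathcal O(\epsilon)$, and the gradient of $\mu$ is bounded in terms of $\Lambda$ and $m$. Up to an error $\mathcal O(\epsilon)$, the derivative of (5) is therefore block diagonal. Its blocks have norms at most $3\cdot\frac16$ and $\frac34$. For small $\epsilon$, the map (5) is a contraction on $R$.

Let $s^*>1$ solve $r=0$ at $v=v^*$. There $\mu=0$, so $v^+=T(v^*)=v^*$ by (1). Hence $(v^*,s^*)$ is a fixed point in $R$, and it attracts every trajectory. It depends continuously on $x$.

*Step 3: one recurrent layer.* The map $(x,v,s)\mapsto(v^+,s^+,\psi(x)+\delta v)$ is a feedforward SiLU network, say with $L$ hidden layers. Form a cell from all its neurons. Each layer reads the preceding one, except the first. The first layer reads $x$ and the pair $(v^+,s^+)$, which is an affine function of the last layer.

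Let $u_i$ denote this pair at time $i$. From any initial state, $u_{i+L}$ is the image of $u_i$ under (5). So $u_i\to(v^*,s^*)$, and all layers converge. The first coordinate of $\psi(x)+\delta v$, read from the last layer, converges to $f(x)$.

Finally, $J$ is block cyclic, so $J^L$ is block diagonal. Each diagonal block has the same nonzero eigenvalues as the derivative of (5) at $(v^*,s^*)$. The spectral radius of $J$ is therefore less than $1$. ∎

*Proof of Theorem 3.* The implication 1 ⇒ 2 is immediate. For 2 ⇒ 3, use the unknowns $(y,t,h)$ and the equations
$$
y=\mathbf c\cdot h+c_0,\qquad t=Wx+Uh+\mathbf b,\qquad (1+e^{t_i})h_i=t_ie^{t_i}.
$$
They are regular because $I-J$ is invertible.

For 3 ⇒ 1, we rewrite the system while preserving regularity. Naming an intermediate result by a new unknown does this. We may therefore assume that every equation is affine, or has the form $y_k=y_iy_j$ or $y_k=e^{y_i}$.

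For an equation $y_k=e^{y_i}$, choose an integer $n\ge1$ with $\phi_i+n\ge1$ on $K$. By (1),
$$
y_k\,\rho(n)\rho(-y_i-n)-\rho(-n)\rho(y_i+n)=-e^n\rho(-n)\rho(-y_i-n)\,\big(y_k-e^{y_i}\big).
$$
The factor in front of $y_k-e^{y_i}$ does not vanish along the solution. So we may use the left side instead. After naming intermediate results again and writing products through squares, only affine equations, equations $y_k=\rho(y_i)$ and equations $y_k=y_i^2$ remain.

Replace each equation $y_k=y_i^2$ by the five equations (4), with $(y_i,y_k)$ in place of $(x,x^2)$ and with four new unknowns $z$. Choose $\beta$ according to the range of $\phi_i$. Since $D\Psi$ is invertible, the first four equations determine $z$ locally as a smooth function of $y_i$. The fifth then becomes the original equation, so regularity is preserved.

The system is now a SiLU network, and Proposition 2 applies. No step introduces an irrational coefficient. ∎

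**Corollary 1.** *SiLU cells compute the following functions on $K$.*

- *Every function given by a formula in $+,-,\times,\div,\exp,\ln$ and roots, provided denominators do not vanish and the arguments of logarithms and roots are positive.*
- *Every algebraic function that is analytic near $K$.*
- *Every function represented by a sigmoid, tanh or softplus cell.*

*Proof.* For the first item, name all subexpressions. Quotients, logarithms and roots are regularly defined by $vy=u$, $e^y=u$ and $y^n=u$.

For the second we use the Artin–Mazur theorem [5, Theorem 8.4.4], on an open box containing $K$. It gives a nonsingular algebraic set $V\subset\mathbb R^{d+m}$ of dimension $d$, an analytic section $x\mapsto(x,\phi(x))\in V$, and a polynomial $g$ with $f(x)=g(x,\phi(x))$. The tangent spaces of $V$ along the section project bijectively onto $\mathbb R^d$. So generators of the ideal of $V$, together with the equation $y_0=g(x,y)$, regularly define $f$.

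For the third, repeat the proof of 2 ⇒ 3. For softplus, use the equation $e^{h_i}=1+e^{t_i}$. ∎

For example, consider a transformer with softmax attention, layer normalization with a positive stabilizing constant, and SiLU-gated units. On bounded inputs of fixed length, each of its outputs is exactly the equilibrium output of a plain SiLU cell.

### 3.4 Impossibility for sigmoid, tanh, softplus and GELU

Recall that $\mathrm{softplus}(t)=\ln(1+e^t)$ and $\mathrm{GELU}(t)=t\Phi(t)$, where $\Phi$ is the standard Gaussian distribution function.

**Theorem 4.** *Let $f$ be represented on $K$ by a cell with activation $\varphi$, of any size and with any real weights.*

1. *If $\varphi$ is the sigmoid, tanh, softplus or GELU, and $f$ is algebraic, then $f$ is affine.*
2. *If $\varphi$ is GELU, and $f$ is also represented by a SiLU cell, then $f$ is affine.*

*Proof.* By the implicit function theorem, $h^*$ and $f$ are analytic. It suffices to show that $f''=0$ along every line through a generic interior point. The hypotheses pass to such lines, so we may assume $d=1$.

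We use the notation of the Appendix. There, $F$ is the field of meromorphic germs at the chosen point, $\Omega$ is its space of Kähler differentials, and $\mathcal H\subset\Omega$ is spanned by the forms $\eta(y)=de^y/e^y-dy$. Put
$$
\partial g=dg-g'\,dx.
$$
This is a derivation that vanishes on $\mathbb C(x)$, and hence on all algebraic functions.

Write $h=h^*$ and $t=Wx+Uh+\mathbf b$. Set
$$
\omega_i=dh_i-\varphi'(t_i)\,dt_i,\qquad \gamma=\mathbf c^{\top}(I-J)^{-1}.
$$
Since $h_i'=\varphi'(t_i)t_i'$, we have $\omega=(I-J)\,\partial h$. Differentiating $h=\varphi(t)$ twice shows that $(I-J)h''$ has entries $\varphi''(t_i)(t_i')^2$. Therefore
$$
\partial f=\sum_i\gamma_i\,\omega_i,\qquad f''=\sum_i\gamma_i\,\varphi''(t_i)(t_i')^2. \tag{6}
$$

*GELU.* Under either hypothesis, $\partial f\in\mathcal H$. For algebraic $f$ this is clear. Otherwise, by Theorem 3, an exponential system $G(x,\phi)=0$ regularly defines $f$, and $\phi$ is analytic. Apply $\partial$ to this system and use $\partial e^y=e^y(\partial y+\eta(y))$. We get $D_yG\,\partial\phi\equiv0$ modulo $\mathcal H$, and injectivity gives $\partial f\in\mathcal H$.

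Neurons with constant $t_i$ contribute nothing to (6). Group the others into classes on which $t_i$ agrees up to sign. Because $\varphi(t)-\varphi(-t)=t$, both $\omega_i$ and $\varphi''(t_i)(t_i')^2$ depend only on the class. Moreover,
$$
\omega_i=t_i\big(d\Phi(t_i)-\Phi'(t_i)\,dt_i\big).
$$
By Lemma 2, the forms belonging to different classes are independent modulo $\mathcal H$. So the $\gamma_i$ sum to zero on each class, and (6) gives $f''=0$.

*Softplus.* From $e^{h_i}=1+e^{t_i}$ we obtain $\omega_i=\sigma(t_i)\eta(t_i)-\eta(h_i)$. By Lemma 1, there is an $F$-linear map $\mathcal H\to F$ sending each $\eta(y)$ to $y''$. It sends $\omega_i$ to
$$
\sigma(t_i)t_i''-h_i''=-\varphi''(t_i)(t_i')^2.
$$
By (6) it sends $\partial f$ to $-f''$. Since $\partial f=0$, we get $f''=0$.

*Sigmoid and tanh.* Choose integer combinations $y_1,\dots,y_r$ of the $t_i$ that form a basis of the group they generate modulo constants. Every $h_i$ lies in $E=\mathbb C(e^{y_1},\dots,e^{y_r})$. Every $y_j$ is affine in $(x,h)$, so it lies in $E(x)$.

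The forms $dx,\eta(y_1),\dots,\eta(y_r)$ are independent by Lemma 1, and they lie in the span of $dx,de^{y_1},\dots,de^{y_r}$. Hence $x,e^{y_1},\dots,e^{y_r}$ are algebraically independent. Since $f\in E$ is algebraic over $\mathbb C(x)$, it is constant. ∎

With Corollary 1, this shows that SiLU cells are strictly more expressive than sigmoid, tanh and softplus cells. It also has a consequence for approximation.

**Corollary 2.** *Fix $N$, $M$ and one of the four activations of Theorem 4. Consider representations on $[-1,1]$ with $N$ neurons in which the parameters, $h^*$ and $(I-J)^{-1}$ are bounded by $M$. The represented functions stay at a positive uniform distance from $x^2$.*

*Proof.* The maps $h^*$ are uniformly bounded and uniformly Lipschitz. If the distance were zero, the Arzelà–Ascoli theorem would give a limiting cell that represents $x^2$. This contradicts Theorem 4. ∎

### 3.5 Definable sets and verification

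Let $\mathbb R_{\exp}=(\mathbb R,+,\times,<,0,1,\exp)$. Tarski's problem asks whether its first-order theory is decidable. We use two known results.

- Every formula of $\mathbb R_{\exp}$ is equivalent to an existential one (Wilkie [19]).
- The theory of $\mathbb R_{\exp}$ is axiomatized by a recursive set of sentences together with its true existential sentences (Macintyre and Wilkie [15]).

**Theorem 5.**

1. *A subset of $\mathbb R^d$ is definable without parameters in $\mathbb R_{\exp}$ if and only if it is an integer linear image of a set $\{h:h=\rho(Uh+\mathbf b)\}$ with integer $U$ and $\mathbf b$.*
2. *Deciding whether such a cell has a fixed point is polynomial-time equivalent to the existential theory of $\mathbb R_{\exp}$.*
3. *The theory of $\mathbb R_{\exp}$ is decidable if and only if the following problem is: given a feedforward SiLU network with two hidden layers and integer weights, is its output positive on all of $[-1,1]^m$?*

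*Proof.* A *SiLU system* is a finite set of integer affine equations and equations $u=\rho(t)$. Call a set *expressible* if it is a coordinate projection of the solution set of a SiLU system. We first express the full graphs of multiplication and of $\exp$.

*Inequalities.* The range of $w$ is $[0,\infty)$. So non-strict rational linear inequalities are expressible.

*Bounded products.* Take the equations (4), with an unknown $y$ in place of $x^2$. Add the conditions $a,b\ge1$ and $|x|\le B$, where $B$ is an integer. A solution exists for every such $x$, and Proposition 1 shows that every solution has $y=x^2$. Hence integer polynomial equations on bounded rational boxes are expressible.

*The negative tail.* For $t\le-1$, the numbers $u=\rho(t)$ and $u_2=\rho(2t)$ lie in $[-1,0)$. With $E=e^t$ and $r=1/t$, we have
$$
u_2(1+E^2)=2uE(1+E),\qquad r\,u\,(1+E)=E.
$$
The function $E(1+E)/(1+E^2)$ is strictly increasing on $[0,1]$. So these two equations, which involve only bounded quantities, determine $E\in[0,1]$ and $r\in[-1,0]$ uniquely. Thus $e^t$ and $1/t$ are expressible on $(-\infty,-1]$.

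*Full graphs.* For $x,y,z\ge1$, the relation $z=xy$ is the bounded relation $1/z=(1/x)(1/y)$. Every real number is a difference of two numbers that are at least $1$, so multiplication is expressible on $\mathbb R^2$. Likewise, write $t=t_1-t_2$ with $t_1,t_2\le-1$. Then $E=e^t$ is equivalent to $Ee^{t_2}=e^{t_1}$.

Now take an existential formula and push negations to the atoms. Replace $g>0$, $g\ge0$ and $g\ne0$ by $gz^2=1$, $g=z^2$ and $gz=1$, with new unknowns $z$. Replace disjunctions by products and conjunctions by sums of squares. Name all subterms and insert the two fixed systems just constructed. In polynomial time, this gives a SiLU system $G(y)=0$ whose solution set projects onto the set defined by the formula.

Adding free unknowns or trivial equations makes the system square. Let $H(y)=(\rho(y),\rho(-y))$. By (1), $y-G(y)=\ell(H(y))$ for an integer affine map $\ell$. The fixed points of the cell $H\circ\ell$ are exactly the points $H(y)$ with $G(y)=0$, and $y$ is an integer linear function of $H(y)$. Conversely, the fixed-point equations of a cell are formulas of $\mathbb R_{\exp}$. This proves part 2 and, with Wilkie's theorem, part 1.

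For part 3, the positivity question is a sentence of $\mathbb R_{\exp}$, which gives one direction. Suppose now that positivity is decidable. The system $G(y)=0$ is solvable if and only if, for some integer $n\ge1$, the network
$$
y\longmapsto\sum_j w\big(G_j(ny)\big)
$$
fails to be positive on the cube. This network has two hidden layers and integer weights. So the true existential sentences are recursively enumerable. By [15], the complete theory of $\mathbb R_{\exp}$ then has a recursively enumerable set of axioms, and is therefore decidable. ∎

## 4. Discussions

**A numerical check.** At $(a,b)=(2,1)$, the definitions in Section 3.1 give $X\approx2.9255476$, $Y\approx1.4023593$ and $Z\approx0.6722200$. Both $XZ$ and $Y^2$ equal $1.96661\ldots$, as Proposition 1 predicts.

**The scale parameter.** In [2], the scale $\beta^k$ determines the error and must tend to zero. In Theorem 1, $\beta$ only places the inputs inside the region where the system can be solved. It is chosen once, and the error at equilibrium is zero. For the other four activations, Corollary 2 shows that the size, the weights, the state or the conditioning must diverge as the error tends to zero.

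**Uniform contraction is impossible.** If the update were a contraction on the whole state space, uniformly in $x\in\mathbb R$, the equilibrium would be analytic and globally Lipschitz in $x$. Its output could not then equal $x^2$ on an interval. Proposition 2 avoids this obstruction through the variable $s$, which returns from large negative values only at bounded speed.

**Other architectures.** Theorem 4 concerns cells with one activation and no linear units. For softplus and GELU this is no restriction, since both satisfy $\varphi(t)-\varphi(-t)=t$. For sigmoid and tanh the proof does use the absence of linear units.

**Limitations.** All statements concern exact real arithmetic, and none concerns training. We do not claim that 12 neurons is minimal, and Theorem 3 gives no general bound on the size of the cell.

## 5. Conclusion

Taylor expansions treat all smooth activations alike, and their error vanishes only as the weights diverge. At equilibrium the activations behave very differently. SiLU cells compute exactly the regular solutions of exponential systems, including all analytic algebraic functions, while sigmoid, tanh, softplus and GELU cells cannot represent a single product. The identity behind this also makes exact verification of SiLU networks equivalent to Tarski's exponential function problem.

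## Appendix A. Differentials of exponentials

Regular solutions of exponential systems are a standard notion in the model theory of $\mathbb R_{\exp}$ [11, 19]. We study them by the method of differentials of Ax [1].

Let $F$ be the field of germs of meromorphic functions of $x$ at a point. Let $\Omega=\Omega_{F/\mathbb C}$ be its space of Kähler differentials. The symbols $dg$ obey only the algebraic rules of differentiation, so $dg\ne g'\,dx$ in general. The forms $dg_1,\dots,dg_k$ are $F$-linearly independent if and only if $g_1,\dots,g_k$ are algebraically independent over $\mathbb C$.

We use three standard operations on $\Omega$:
$$
\iota(g\,dk)=gk',\qquad \mathcal L(g\,dk)=g'\,dk+g\,d(k'),\qquad d(g\,dk)=dg\wedge dk.
$$
For a holomorphic germ $y$, put $\eta(y)=de^y/e^y-dy$. The map $\eta$ is $\mathbb Q$-linear and vanishes on constants. All three operations annihilate $\eta(y)$. Let $\mathcal H$ be the $F$-span of these forms.

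The next lemma is the core of Ax's theorem.

**Lemma 1.** *If the holomorphic germs $y_1,\dots,y_r$ are $\mathbb Q$-linearly independent modulo constants, then $dx,\eta(y_1),\dots,\eta(y_r)$ are $F$-linearly independent.*

*Proof.* Applying $\iota$ shows that no relation involves $dx$. Take a shortest relation $\sum b_j\eta(y_j)=0$, with one coefficient equal to $1$. Applying $\mathcal L$ gives a shorter one, so all $b_j$ are constant.

Write $b_j=\sum_kc_kn_{kj}$, with integers $n_{kj}$ and $\mathbb Q$-linearly independent $c_k\in\mathbb C$. The relation becomes
$$
\sum_kc_k\,\frac{du_k}{u_k}=dv,\qquad u_k=\exp\Big(\sum_jn_{kj}y_j\Big),\quad v=\sum_jb_jy_j.
$$
By [18, Proposition 4], a relation of this form with $\mathbb Q$-independent $c_k$ forces every $u_k$ to be algebraic over $\mathbb C$, hence constant. This contradicts the hypothesis. ∎

## Appendix B. Differentials of the Gaussian distribution function

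The proof below follows Ax's method. The use of a structure equation for invariant forms is in the spirit of [4].

**Lemma 2.** *Let $t_1,\dots,t_n$ be nonconstant holomorphic germs with $t_i\ne\pm t_j$ for $i\ne j$. Then the forms $d\Phi(t_i)-\Phi'(t_i)\,dt_i$ are $F$-linearly independent modulo $\mathcal H$.*

*Proof.* Put $\Phi_i=\Phi(t_i)$ and $g_i=\Phi'(t_i)$, and define
$$
\nu_i=\eta(-t_i^2/2)=\frac{dg_i}{g_i}+t_i\,dt_i,\qquad \theta_i=d\Phi_i-g_i\,dt_i-\Phi_i\nu_i.
$$
It suffices to prove that the $\theta_i$ are independent modulo $\mathcal H$. From $\Phi_i'=g_it_i'$ and $g_i'=-t_it_i'g_i$, direct computation gives
$$
\mathcal L\theta_i=0,\qquad d\theta_i=\nu_i\wedge\theta_i.
$$

Suppose the $\theta_i$ are dependent modulo $\mathcal H$, and pass to a minimal dependent subfamily. Then
$$
\sum_ic_i\theta_i+\sum_jb_j\eta(y_j)=0,
$$
where $c_1=1$, all $c_i\ne0$, and the $y_j$ are $\mathbb Q$-independent modulo constants. Apply $\mathcal L$. By minimality the $c_i$ are constant, and by Lemma 1 so are the $b_j$. Applying $d$ now gives
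$$
\sum_ic_i\,\nu_i\wedge\theta_i=0. \tag{7}
$$

Contract (7) with any $F$-linear functional $\xi$ on $\Omega$. We get $\sum_ic_i\xi(\nu_i)\theta_i\in\mathcal H$. By minimality, $\xi(\nu_i)=\xi(\nu_1)$ for all $i$. Since $\xi$ is arbitrary, all the $\nu_i$ equal one form $\nu$.

By Lemma 1, $\nu\ne0$ and $t_i^2=s+\kappa_i$, where $s=t_1^2$ and the $\kappa_i$ are constants. These constants are distinct by hypothesis, and $\kappa_1=0$. Equation (7) now says that $\sum_ic_i\theta_i=b\nu$ for some $b\in F$. Applying $\mathcal L$ shows that $b$ is constant.

Set $v=(b+\sum_ic_i\Phi_i)/g_1$. After division by $g_1$, the last relation reads
$$
dv=\tfrac12v\,ds+\sum_ic_ie^{-\kappa_i/2}\,dt_i.
$$
The right side is a multiple of $ds$, so $v$ is algebraic over $\mathbb C(s)$. Use $s$ as a local coordinate at a nearby generic point. We obtain an identity
$$
b+\sum_ic_i\,\Phi\big(\sqrt{s+\kappa_i}\big)=e^{-s/2}V(s),
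$$
with $V$ algebraic and suitable branches of the square roots.

Continue this identity along a loop that avoids the singularities of $V$, winds once around $0$, and has winding number zero around every other $-\kappa_i$. Only the first square root changes sign. Subtracting the two identities shows that
$$
\big(2\Phi(t)-1\big)\,e^{t^2/2}
$$
is an algebraic function of $t$. This is impossible, because it grows faster than every power of $t$ as $t\to+\infty$. ∎
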